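# Primal-Dual Message Passing for Generalized Total Variation Minimization Is Polynomial Only for ℓ₁ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the penalty function in generalized total variation (GTV) minimization affects the number of iterations needed to train networked models. The primal-dual method of SarcheshmehPour, Tian, Zhang and Jung can be run with any norm as its penalty. Our main analytic contribution is a dichotomy that covers all norms. If the norm is the $\ell_1$ norm in some basis, then $O(n^2\log(1/\varepsilon))$ iterations give mean squared error $\varepsilon$ on well-conditioned networks with $n$ nodes. For every other norm, including that of network Lasso, the generic bound $O(1/\varepsilon)$ is already attained on a planar graph with unit weights and $O(\log(1/\varepsilon))$ nodes. The method then needs exponentially many iterations in the size of the network. Our second contribution shows that perturbing the data does not remove this effect: an exponential lower bound holds on an entire ball of data of radius $\Omega(n^{-1/2})$. Similar bounds hold for the accelerated dual gradient method with arbitrary restarts.

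## I. Introduction

Clustered federated learning trains one model for each local dataset in a network and lets similar datasets share a model. SarcheshmehPour, Tian, Zhang and Jung [1] cast this task as GTV minimization. Each edge of an empirical graph pays a penalty $\phi$ for the difference between the models at its endpoints. They show that any norm $\phi$ pools the datasets of a well-connected cluster, and they compute the models by primal-dual message passing.

The choice of norm appears to matter little for this computation. It enters only through a projection at each edge. That projection is equally cheap for the $\ell_1$ norm and for the Euclidean norm of network Lasso (nLasso) [2], and the convergence guarantee quoted in [1] is the same for both.

This paper asks: *for which norms does the method reach accuracy $\varepsilon$ in a number of iterations polynomial in $n$ and $\log(1/\varepsilon)$?* Up to a change of basis, there is exactly one such norm in each dimension.

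### A. Related Work

The algorithm of [1] is the diagonally preconditioned Chambolle–Pock method [3], [4]. Jung [5] showed on chain graphs that its $O(1/k)$ rate is essentially tight for scalar total variation minimization. That argument applies to all message-passing methods, but only while $k$ is smaller than the length of the chain. Oracle lower bounds [6] likewise need a dimension proportional to $k$. Our hard instances have $O(\log k)$ nodes.

Polynomial rates of linear convergence are known for decomposable submodular minimization [7], for totally unimodular linear programs [8], and for programs of bounded circuit imbalance [9]. Our upper bound for the $\ell_1$ norm follows the same error-bound approach. The new part of the dichotomy is its converse.

The closest negative results show that flows with two coordinates can encode linear algebra. Directed two-commodity flow is as hard as linear programming [10], [11]. The linear systems that interior point methods meet in isotropic total variation are as hard as general ones [12]. These results suggested our construction, but they concern particular constraints and do not count message-passing iterations. We also borrow the idea of drawing a graph with prescribed edge directions from the theory of parallel redrawings [13].

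It is well known that tangential intersections can slow projection methods to a sublinear rate [14]. For nondegenerate data, there are local linear convergence results for primal-dual methods [15]. For zero-sum games, perturbing the payoff matrix even gives polynomial smoothed complexity [16]. We show that perturbing the local datasets has no such effect. To our knowledge, no superpolynomial iteration bound for the method of [1] was known for any norm.

### B. Contribution

- We characterize the norms for which the method is polynomial. For all other norms we determine its worst-case iteration count up to a constant factor (Theorem 2).
- We prove an exponential lower bound that survives every perturbation of the data within an inverse-polynomial radius (Theorem 3).
- We extend both lower bounds, with halved exponents, to an accelerated method with arbitrary restarts (Corollary 4).
- For nLasso, we bound the iteration count in terms of the cluster sizes and a margin, independently of the network size (Theorem 5).

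### C. Outline

Section II sets up the problem and Section III recalls the algorithm. Section IV states the results. Section V describes the hard instance for nLasso. The proofs are in the supplementary material.

### D. Notation

The symbol $\|\cdot\|$ always denotes the Euclidean norm. We fix a norm $\phi$ on $\mathbb R^d$, with dual unit ball
$$K=\{x:\langle x,v\rangle\le\phi(v)\text{ for all }v\in\mathbb R^d\}.$$
The letters $c$ and $C$ denote positive constants that depend only on $\phi$ and may change from line to line.

## II. Problem Formulation

The empirical graph $(\mathcal V,\mathcal E)$ has $n$ nodes and edge weights $A_e>0$. Node $i$ carries a local loss $L_i$ and model parameters $w^{(i)}\in\mathbb R^d$. We orient the edges arbitrarily and put
$$D_ew=w^{(e_+)}-w^{(e_-)},\qquad Dw=(D_ew)_{e\in\mathcal E}.$$
The operator $\Delta$ multiplies $w^{(i)}$ by the number $\deg_i$ of neighbours of $i$. We write $\|w\|_\Delta^2=\langle w,\Delta w\rangle$.

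### A. GTV Minimization and Its Flows

We absorb the regularization parameter into the weights. GTV minimization then reads
$$\hat w=\arg\min_w\ f(w)+\sum_{e}A_e\,\phi(D_ew),\qquad f(w)=\sum_iL_i(w^{(i)}).\tag{1}$$
The feasible flows form the set $\mathcal K=\prod_eA_eK$. For convex differentiable losses, $\hat w$ solves (1) exactly when some $\hat u\in\mathcal K$ satisfies
$$\nabla f(\hat w)+D^T\hat u=0,\qquad \langle D_e\hat w,\hat u^{(e)}\rangle=A_e\phi(D_e\hat w)\quad\text{for all }e.\tag{2}$$
We call such a $\hat u$ an optimal flow. Any $u\in\mathcal K$ with $D^Tu=D^T\hat u$ is also optimal, since $\langle D\hat w,u\rangle=\langle D\hat w,\hat u\rangle$.

### B. Benign Instances

To isolate the effect of the norm, we exclude the usual causes of slow convergence.

**Assumption 1 (Benign Instance).** All degrees lie between 1 and 4, and all weights are at most 1. Each $L_i$ is 2-strongly convex, has a 4-Lipschitz gradient, and satisfies $\nabla L_i(0)\in5K$.

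Our lower bounds use graphs with degrees between 2 and 4 and the losses
$$L_i(v)=\tfrac12\deg_i\|v\|^2-\langle b^{(i)},v\rangle.\tag{3}$$
Up to an additive constant, (3) is the squared error loss for estimating the mean of $\deg_i$ data points with sum $b^{(i)}$.

## III. The Primal-Dual Method

For a norm penalty, the method of [1] takes the following form, where $\Pi_{\mathcal K}$ is the Euclidean projection.

**Algorithm 1.** Start from $w_0=0$ and $u_0=0$. For $k=0,1,\dots$, compute
$$\begin{aligned}w_{k+1}&=\arg\min_w\ f(w)+\langle D^Tu_k,w\rangle+\tfrac12\|w-w_k\|_\Delta^2,\\ u_{k+1}&=\Pi_{\mathcal K}\big(u_k+\tfrac12D(2w_{k+1}-w_k)\big).\end{aligned}$$

The first update separates over nodes and the second over edges. We measure accuracy by
$$\mathrm{MSE}_k=\|w_k-\hat w\|^2/n.$$

## IV. When Is It Fast?

**Definition 1 (Separable Norm).** The norm $\phi$ is *separable* if $\phi(v)=\|Bv\|_1$ for some invertible matrix $B$. Equivalently, $K$ is a parallelotope.

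For $d\ge2$, no $\ell_p$ norm with $1<p<\infty$ is separable. The $\ell_\infty$ norm is separable exactly when $d\le2$.

**Theorem 2.** *Consider Algorithm 1 on benign instances.*

*(a) For every norm, at most $C/\varepsilon$ indices $k\ge1$ have $\mathrm{MSE}_k>\varepsilon$.*

*(b) If $\phi$ is separable, then $\mathrm{MSE}_k\le C\exp(-ck/n^2)$ for all $k\ge1$.*

*(c) Suppose that $\phi$ is not separable. For every sufficiently small $\varepsilon$, there is a benign instance with losses (3), on a planar graph with unit weights and $n\le C\log(1/\varepsilon)$ nodes, such that*
$$\mathrm{MSE}_k>\varepsilon\qquad\text{for all }1\le k\le c/\varepsilon.$$
*Every convex combination of these iterates also has mean squared error above $\varepsilon$.*

*Proof.* See parts A and C of the supplementary material. ∎

Hence the iteration count is polynomial in $n$ and $\log(1/\varepsilon)$ if and only if $\phi$ is separable. Part (a) is the standard guarantee. By part (c), it is tight even after information has had time to cross the network exponentially often.

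The data in part (c) are finely tuned. The next result shows that exponential slowness does not depend on such tuning.

**Theorem 3.** *Let $\phi$ be non-separable and let $0<\alpha<1/2$. There is $\rho=\rho(\phi,\alpha)>0$ such that, for every sufficiently small $\varepsilon$, there are*

- *a planar graph with $n\le\rho^{-1}\log(1/\varepsilon)$ nodes and weights in $[\rho,1]$, and*
- *a data vector $b_\circ$,*

*with the following property. For every $b$ with $\|b-b_\circ\|\le\rho/\sqrt n$, the instance with losses (3) is benign and*
$$\mathrm{MSE}_k>\varepsilon\qquad\text{for all }n\le k\le\varepsilon^{-\alpha}.$$

*Proof.* See part D of the supplementary material. ∎

In particular, suppose that each coordinate of $b_\circ$ receives independent Gaussian noise of standard deviation $n^{-2}$. The lower bound then holds with probability tending to one, so Algorithm 1 has no polynomial smoothed complexity with respect to the data.

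A natural remedy is acceleration. For the losses (3), the dual problem is to minimize
$$G(u)=\tfrac12\langle b-D^Tu,\Delta^{-1}(b-D^Tu)\rangle\quad\text{over }u\in\mathcal K.$$
Since $\nabla G$ is 2-Lipschitz, one can run FISTA [17] with step size $1/2$ from $u_0=0$ and output $w_k=\Delta^{-1}(b-D^Tu_k)$.

**Corollary 4.** *Allow this method to restart from its current iterate at arbitrary, possibly adaptive, times. Then $\mathrm{MSE}_k>\varepsilon$ for all $k\le c/\sqrt\varepsilon$ on the instances of Theorem 2(c), and for all $k\le\varepsilon^{-\alpha/2}$ on those of Theorem 3.*

*Proof.* See part E of the supplementary material. ∎

The first bound matches the $O(1/k^2)$ guarantee for the squared primal error in [18].

Finally, nLasso is fast if every edge is clearly a boundary edge or clearly an interior edge. By *clusters* we mean the connected components of the graph formed by the edges with $D_e\hat w=0$.

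**Theorem 5.** *Let $\phi$ be the Euclidean norm, and consider a benign instance whose clusters have at most $s$ nodes. Suppose that, for some $\sigma\in(0,1]$ and some optimal flow $\hat u$, every edge satisfies $\|D_e\hat w\|\ge\sigma$ or $\|\hat u^{(e)}\|\le A_e-\sigma$. Then Algorithm 1 satisfies*
$$\mathrm{MSE}_k\le C\exp(-c\,\sigma^3k/s^2)\qquad\text{for all }k\ge1.$$

*Proof.* See part A of the supplementary material. ∎

The analysis in [1] certifies a well-connected cluster by a flow that saturates none of its interior edges. If neighbouring clusters receive different models, such a flow has a positive margin $\sigma$. Theorem 5 turns this margin into a rate that depends on the cluster structure, as proposed in the conclusion of [1].

## V. An Illustrative Example

We describe the hard instance for nLasso informally. Its building block is a trapezoid made of three equilateral triangles.

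```
        q0 -------- q1
       /   \       /   \
      /     \     /     \
    p0 ------- p1 ------- p2
```

The data are chosen so that each edge pays nothing when the models at its endpoints differ in the direction shown. The shape of the trapezoid is then fixed, while its size is free. Its top side is half as long as its bottom side. A tower of $m$ trapezoids therefore acts as a lever of ratio $2^m$.

We join the two top nodes of the tower by a long path. An optimal flow must send a constant amount along this path. Because of the lever, omitting that flow violates the optimality conditions by only about $2^{-m}$. Algorithm 1 moves at a speed governed by this violation, so it takes exponentially long to fill the path.

## VI. Conclusion

Norms with equally cheap updates can differ exponentially in the number of updates they require. Primal-dual message passing for GTV minimization is polynomial exactly for the separable norms. For the others, neither perturbed data nor restarted dual acceleration restores a polynomial bound.

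Our lower bounds concern these methods at high accuracy and do not exclude other algorithms. We also do not know whether the exponent $1/2$ in Theorem 3 can be raised.

## Supplementary Material

### A. Proof of Theorem 2(a), (b) and Theorem 5

**An energy inequality.** We use the proximal-point view of Algorithm 1 from [19]. Define
$$Q(w,u)=\|w\|_\Delta^2-2\langle Dw,u\rangle+2\|u\|^2=\sum_e\big(\|u^{(e)}-w^{(e_+)}\|^2+\|u^{(e)}+w^{(e_-)}\|^2\big).$$
This quadratic form is nonnegative. Since all degrees are at most 4,
$$\|u\|^2-4\|w\|^2\le Q(w,u)\le4\|u\|^2+8\|w\|^2.\tag{4}$$

Fix any $\tilde w$ and any $\tilde u\in\mathcal K$. Put
$$Q_k=Q(w_k-\tilde w,u_k-\tilde u),\qquad E_k=\|w_k-\tilde w\|,\qquad\delta=\|\nabla f(\tilde w)+D^T\tilde u\|.$$
By convexity of $Q$,
$$\begin{aligned}\tfrac12(Q_k-Q_{k+1})\ge{}&\langle\Delta(w_k-w_{k+1})-D^T(u_k-u_{k+1}),\,w_{k+1}-\tilde w\rangle\\&+\langle2(u_k-u_{k+1})-D(w_k-w_{k+1}),\,u_{k+1}-\tilde u\rangle.\end{aligned}$$
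By the primal update, the first vector in the first inner product equals $\nabla f(w_{k+1})+D^Tu_{k+1}$. By the projection inequality, the second inner product is at least $-\langle Dw_{k+1},u_{k+1}-\tilde u\rangle$. The right side is therefore at least
$$\langle\nabla f(w_{k+1})+D^T\tilde u,\,w_{k+1}-\tilde w\rangle-\langle D\tilde w,u_{k+1}-\tilde u\rangle.$$
Strong convexity now gives
$$Q_{k+1}\le Q_k-4E_{k+1}^2+2\delta E_{k+1}+2\langle D\tilde w,u_{k+1}-\tilde u\rangle.\tag{5}$$

**Part (a).** For the rest of part A, take $(\tilde w,\tilde u)=(\hat w,\hat u)$ and put $\Gamma(u)=\langle D\hat w,\hat u-u\rangle$. By (2), $\Gamma$ is nonnegative on $\mathcal K$ and does not depend on the choice of $\hat u$. Inequality (5) becomes
$$Q_{k+1}\le Q_k-4E_{k+1}^2-2\Gamma(u_{k+1}).\tag{6}$$
We have $\|\hat u\|\le C\sqrt n$ and $2\|\hat w\|\le\|D^T\hat u+\nabla f(0)\|\le C\sqrt n$. Hence $Q_0\le Cn$. Summing (6) gives $\sum_{k\ge1}\mathrm{MSE}_k\le C$, which proves (a).

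**From an error bound to a rate.** Let $U$ be the set of optimal flows. Suppose that, for some $\Theta\ge1$,
$$\operatorname{dist}(u,U)^2\le\Theta\big(\|D^T(u-\hat u)\|^2+\Gamma(u)\big)\qquad\text{for all }u\in\mathcal K.\tag{7}$$
The primal update gives
$$D^T(u_k-\hat u)=\nabla f(\hat w)-\nabla f(w_{k+1})-\Delta(w_{k+1}-w_k),$$
and this vector has norm at most $8E_{k+1}+4E_k$.

Let $V_k$ be the minimum of $Q_k$ over $\hat u\in U$. Then (6) also holds with $V$ in place of $Q$. By (4) and (7), for $k\ge1$,
$$V_{k+1}\le V_k\le C\Theta\big(E_k^2+E_{k+1}^2+\Gamma(u_k)\big)\le C\Theta(V_{k-1}-V_{k+1}).$$
Thus $V_{k+1}\le V_{k-1}/(1+c/\Theta)$. Since $4E_{k+1}^2\le V_k$ and $V_0\le Cn$, we obtain $\mathrm{MSE}_k\le C\exp(-ck/\Theta)$. It remains to verify (7) in our two settings.

**Part (b).** Apply $B^{-T}$ to every flow vector. This commutes with $D^T$ and changes Euclidean norms by constant factors. The capacity constraints become boxes, so it suffices to treat scalar flows.

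By conformal decomposition [20, Prop. 1.1], $\hat u-u$ is a sum of flows along simple cycles and along simple paths from its sources to its sinks. On each edge it uses, each summand has the sign of $\hat u-u$. Let $v$ be the sum of the path flows.

On every edge, $u+v$ lies between $u$ and $\hat u$, and $D^T(u+v)=D^T\hat u$. Hence $u+v\in U$. Moreover, $|v^{(e)}|\le\|D^Tv\|_1\le\sqrt n\,\|D^Tv\|$, and there are at most $2n$ edges. So (7) holds with $\Theta=Cn^2$.

**Theorem 5.** On an edge with $D_e\hat w\ne0$, we have $\hat u^{(e)}=A_eD_e\hat w/\|D_e\hat w\|$ and therefore $\|D_e\hat w\|\ge\sigma$. Since $\|u^{(e)}\|\le A_e\le1$,
$$\langle D_e\hat w,\hat u^{(e)}-u^{(e)}\rangle\ge\tfrac\sigma2\|\hat u^{(e)}-u^{(e)}\|^2.$$
Replacing $u$ by $\hat u$ on all such edges thus costs a squared distance of at most $2\Gamma(u)/\sigma$.

Let $r$ be the image under $D^T$ of $\hat u-u$ restricted to the remaining edges. As $\|D\|^2\le8$,
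$$\|r\|^2\le2\|D^T(u-\hat u)\|^2+32\,\Gamma(u)/\sigma.$$
Fix a cluster $S$ and put $\tau=\sqrt s\,\|r|_S\|$. The vectors $r^{(i)}$, $i\in S$, sum to zero. Routing them along a spanning tree of $S$ gives a flow $v$ with $\|v^{(e)}\|\le\tau$. Following Robinson [21], we mix with the strictly feasible flow and set
$$u'=\frac{\sigma(u+v)+\tau\hat u}{\sigma+\tau}$$
on the edges of $S$. Then $\|u'^{(e)}\|\le A_e$ and $\|u'^{(e)}-u^{(e)}\|\le3\tau/\sigma$. Within $S$, the flows $u'$ and $\hat u$ have the same divergence.

Each cluster has at most $2s$ edges. Treating all clusters in this way gives an optimal flow within squared distance $2\Gamma(u)/\sigma+18s^2\|r\|^2/\sigma^2$ of $u$. So (7) holds with $\Theta=Cs^2/\sigma^3$. ∎

### B. Construction for the Lower Bounds

From now on, $\phi$ is not separable.

**Nearly optimal pairs confine the iterates.** For any $\tilde w$ and $\tilde u\in\mathcal K$, define $\delta$ as above and let
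$$\gamma=\sum_eA_e\phi(D_e\tilde w)-\langle D\tilde w,\tilde u\rangle\ge0.$$
The last term of (5) is at most $2\gamma$, and $2\delta E_{k+1}-2E_{k+1}^2\le\delta^2/2$. Summing (5) gives $Q_k+2E_k^2\le Q_0+k(\delta^2/2+2\gamma)$ for $k\ge1$. With (4), this yields
$$\|u_k\|^2\le32\big(\|\tilde w\|^2+\|\tilde u\|^2+k(\delta^2+\gamma)\big)\qquad\text{for all }k\ge0.\tag{8}$$

**One stage.** Lemma 6 below provides $r\ge2$ linearly independent vectors $v_1,\dots,v_r$, their sum $v_0$, and points $x_0,\dots,x_r\in K$. The nonnegative functions $\psi_l(v)=\phi(v)-\langle x_l,v\rangle$ satisfy
$$\psi_l(v_l)=0,\qquad\operatorname{dist}(v,\mathbb Rv_l)^2\le C\|v\|\,\psi_l(v)\quad\text{for all }v.\tag{9}$$

A *stage* is a graph with five named nodes, drawn at the positions
$$p_0=0,\quad p_1=v_1,\quad p_2=2v_1,\quad q_0=v_0,\quad q_1=v_0+v_1.$$
It has the following labelled edges:

- the edges $p_0p_1$, $p_1p_2$ and $q_0q_1$, with label 1;
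- the edges $p_0q_0$ and $p_1q_1$, with label 0;
- a path from $p_1$ to $q_0$ and a path from $p_2$ to $q_1$, each with successive steps $v_2,\dots,v_r$ and labels $2,\dots,r$.

We orient the edges so that, in this drawing, the difference across an edge $e$ with label $l(e)$ is $v_{l(e)}$.

Now let $w$ be any assignment of vectors to the nodes of a stage. Put
$$\Psi=\sum_e\psi_{l(e)}(D_ew),\qquad\xi=\min_{t\in\mathbb R}\Big(\sum_e\|D_ew-t\,v_{l(e)}\|^2\Big)^{1/2}.$$
We call the minimizer $t$ the *scale* of the stage. It is a linear function of $w$.

Suppose that $D_ew=a_ev_{l(e)}$ for all $e$, with scalars $a_e$. Each of the three cycles through $p_0p_1q_0$, through $p_1q_0q_1$ and through $p_1p_2q_1$ uses every label once. By linear independence, $a_e$ is constant on each of these cycles. Consecutive cycles share an edge, so $\xi=0$.

Comparing seminorms on a finite-dimensional space and using (9), we conclude that for every $w$,
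$$\xi^2\le C\sum_e\operatorname{dist}(D_ew,\mathbb Rv_{l(e)})^2\le C(|t|+\xi)\Psi.$$
Therefore
$$\xi\le C\sqrt{|t|\Psi}+C\Psi.\tag{10}$$

**The tower.** Take stages $0,\dots,m$, and mark the nodes of stage $j$ by a superscript $j$. For $j<m$, add the two *links* $q_0^jp_0^{j+1}$ and $q_1^jp_2^{j+1}$. Finally, add a path of $N\ge2$ edges from $q_0^m$ to $q_1^m$, called the *tail*. The resulting graph is planar, has degrees between 2 and 4, and has $n=(2r+1)(m+1)+N-1$ nodes.

We orient the tail so that
$$z(w):=w^{(q_1^m)}-w^{(q_0^m)}=\sum_{e\in\text{tail}}D_ew.$$
Write $\operatorname{av}(u)$ for the average of a flow over the tail, so that $\|\operatorname{av}(u)\|\le\|u\|/\sqrt N$. Let $x$ be the flow that equals $x_{l(e)}$ on stage edges and vanishes elsewhere.

Let $t_j,\xi_j,\Psi_j$ refer to stage $j$. Let $\ell_j$ be the sum of $\phi(D_ew)$ over the two links after stage $j$, with $\ell_m=0$. The top side of stage $j$ is within $\xi_j$ of $t_jv_1$. The bottom side of stage $j+1$ is within $2\xi_{j+1}$ of $2t_{j+1}v_1$. These two sides differ by at most $C\ell_j$, so
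$$|t_{j+1}-t_j/2|\le C(\xi_j+\xi_{j+1}+\ell_j).\tag{11}$$

The *reference drawing* $y$ draws stage $j$ at scale $2^{-j}$, gives all links length zero, spaces the tail evenly, and puts $q_0^m$ at the origin. Then $z(y)=2^{-m}v_1$, and all $\Psi_j$ and $\ell_j$ vanish at $y$.

The nodes of stage $j$ satisfy $\|y^{(i)}\|\le C2^{-j}$, and those of the tail satisfy $\|y^{(i)}\|\le C2^{-m}$. We will always take $N$ proportional to $m+1$ and $m$ so large that $N\le4^m$. Then $\|y\|\le C$. After multiplying all $v_l$ by a small constant, we may also assume that $8y^{(i)}\in K$ for every node.

**Certifying the error.** Use the losses (3) and fix an optimal flow $\hat u$. Call $y'$ a *certificate* if it spaces the tail evenly and satisfies $\langle D_ey',\hat u^{(e)}\rangle=A_e\phi(D_ey')$ on all other edges. For $u\in\mathcal K$, those other edges contribute nonnegatively to $\langle Dy',\hat u-u\rangle$. Hence
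$$\langle y',D^T(\hat u-u)\rangle\ge\langle z(y'),\operatorname{av}(\hat u-u)\rangle.\tag{12}$$
For the losses (3), the primal update reads
$$2\Delta(w_{k+1}-\hat w)=\Delta(w_k-\hat w)+D^T(\hat u-u_k).$$
The numbers $h_k=\langle y',\Delta(w_k-\hat w)\rangle$ therefore satisfy
$$2h_{k+1}\ge h_k+\langle z(y'),\operatorname{av}(\hat u-u_k)\rangle,\qquad h_k\le4\|y'\|\,\|w_k-\hat w\|.\tag{13}$$

### C. Proof of Theorem 2(c)

Give every edge of the tower weight 1. We first show that, for every $w$,
$$\|z(w)\|\le C\big(2^{-m}\|w\|+P\big),\qquad\text{where }P=\sum_j(\Psi_j+\ell_j).\tag{14}$$
Let $M=\max_j2^{j-m}|t_j|$. Multiplying (11) by $2^{j+1-m}$ and telescoping gives
$$M\le2^{-m}|t_0|+C\sum_j2^{j-m}(\xi_j+\ell_j).$$
By (10), $2^{j-m}\xi_j\le C2^{(j-m)/2}\sqrt{MP}+C\Psi_j$. Summing the geometric series gives $M\le2^{-m}|t_0|+C\sqrt{MP}+CP$, and hence $M\le2^{1-m}|t_0|+CP$. Since $|t_0|\le C\|w\|$ and $\|z(w)\|\le C(|t_m|+\xi_m)\le C(M+P)$, this proves (14).

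**The data.** Let $g=\theta v_1/\|v_1\|$. Choose the constant $\theta>0$ so small that $g\in K$ and $\theta C\le1$ for the constant in (14). Let $\hat u$ equal $g$ on the tail and $x$ elsewhere, and put $b=D^T\hat u$. The instance is benign. By (2), its solution is $\hat w=0$ and $\hat u$ is optimal. The drawing $y$ is a certificate.

**A nearly optimal flow that avoids the tail.** By (14), for every $w$,
$$\langle b,w\rangle=\langle x,Dw\rangle+\langle g,z(w)\rangle\le\sum_{e\notin\text{tail}}\phi(D_ew)+2^{-m}\|w\|.$$
The right side is the support function of the compact convex set
$$\{D^Tu:u\in\mathcal K,\ u=0\text{ on the tail}\}+\{a:\|a\|\le2^{-m}\}.$$
So $b$ belongs to this set. That is, some $\tilde u\in\mathcal K$ vanishes on the tail and satisfies $\|D^T\tilde u-b\|\le2^{-m}$.

**The iterates.** Apply (8) to $(0,\tilde u)$, for which $\gamma=0$ and $\delta\le2^{-m}$. We get
$$\|u_k\|^2\le C(m+1)+32k\,4^{-m}.$$
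Let $N$ be a sufficiently large constant multiple of $m+1$. Then $\|\operatorname{av}(u_k)\|\le\theta/2$ for all $k\le c(m+1)4^m$. For these $k$,
$$\langle z(y),\operatorname{av}(\hat u-u_k)\rangle\ge\omega:=2^{-m}\theta\|v_1\|/2.\tag{15}$$
Since $h_0=0$, (13) gives $h_k\ge\omega/2$ for $1\le k\le c(m+1)4^m$. In this range,
$$\mathrm{MSE}_k\ge\frac{c}{(m+1)4^m}.$$
As $h_k$ is linear in $w_k$, the same bound holds for convex combinations of these iterates.

Choose the largest $m$ for which the last bound exceeds $\varepsilon$. Then $(m+1)4^m\ge c/\varepsilon$ and $n\le C\log(1/\varepsilon)$. ∎

### D. Proof of Theorem 3

Choose $\eta\in(0,1)$ with $(1-\eta)/(2+4\eta)>\alpha$. We take $\kappa>0$ small in terms of $\phi$ and $\eta$, and then $m$ large. The constants $c,C$ do not depend on $\kappa$.

Put $N=\lceil\kappa^{-8}\rceil(m+1)$. Give the stage edges weight 1, the links weight $\kappa^2$, and the tail edges weight $\vartheta$. The instance in the theorem has $\vartheta=\kappa^3$. We will compare it with an auxiliary instance that has $\vartheta=\kappa^4$. Both use the data
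$$b=b_\circ+\pi,\qquad b_\circ=D^Tx+\Delta y,\qquad\|\pi\|\le\kappa^6/\sqrt n,$$
and both are benign.

**Step 1: the solutions are close to $y$.** Let $w$ solve either instance. Up to a constant, the objective is
$$\tfrac12\|w-y\|_\Delta^2-\langle\pi,w-y\rangle+R(w),$$
where
$$R=\sum_j\Psi_j+\kappa^2\sum_j\ell_j+\vartheta\Lambda,\qquad\Lambda(w)=\sum_{e\in\text{tail}}\phi(D_ew).$$
Comparing the values at $w$ and $y$ gives $\|w-y\|^2\le\|\pi\|\,\|w-y\|+C2^{-m}$. For large $m$, it follows that $\|w-y\|\le2\kappa^6/\sqrt n$. The vector $\zeta=\Delta(w-y)-\pi$ therefore satisfies
$$\sum_i\|\zeta^{(i)}\|\le9\kappa^6\le\kappa^5.\tag{16}$$
By first-order optimality, $w$ also minimizes $R+\langle\zeta,\cdot\rangle$.

**Step 2: the lever survives at every scale.** We show by induction on $j$ that
$$t_j>0\quad\text{and}\quad\xi_j\le\kappa t_j.\tag{17}$$
Step 1 gives this for $j=0$, together with $t_0\in[1/2,2]$.

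Assume (17) for some $j\le m$. Call a node *later* if it lies outside stages $0,\dots,j$. The terms of $R$ that involve later nodes add up to
$$R_j=\sum_{i>j}\Psi_i+\kappa^2\sum_{i\ge j}\ell_i+\vartheta\Lambda.$$
Write $q=q_0^j$. Define $w'$ to equal $w$ on stages $0,\dots,j$, and put
$$w'^{(i)}=w^{(q)}+2^jt_j\big(y^{(i)}-y^{(q)}\big)\qquad\text{at later nodes }i.$$
Thus the later nodes form an exact copy of the reference drawing. The only mismatch is on the edge from $q_1^j$ to a later node, and it has length at most $\xi_j$. Hence
$$R_j(w')\le C\kappa^2\xi_j+C\vartheta t_j\le C\kappa^3t_j.$$
Moreover, all later nodes of $w'$ lie within $Ct_j$ of $w^{(q)}$.

We next locate the later nodes of $w$. Summing (11) gives
$$\sum_{i>j}|t_i|\le t_j+C\sum_{i\ge j}(\xi_i+\ell_i).$$
By (10), $\xi_i\le\beta|t_i|+C\Psi_i/\beta$ for every $\beta\in(0,1]$. Use this for $i>j$, with $\beta$ a small constant, and absorb the terms $|t_i|$ on the left. This gives
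$$\sum_{i>j}(|t_i|+\xi_i)\le C\Big(t_j+\sum_{i>j}\Psi_i+\sum_{i\ge j}\ell_i\Big).$$
The edges of stage $i$ have total length at most $C(|t_i|+\xi_i)$, and all coefficients in $R_j$ are at least $\kappa^4$. So every later node of $w$ lies within $C(t_j+\kappa^{-4}R_j(w))$ of $w^{(q)}$.

The minimality of $w$ and (16) now give
$$R_j(w)\le R_j(w')+\langle\zeta,w'-w\rangle\le C\kappa^3t_j+C\kappa R_j(w).$$
For small $\kappa$, we conclude that
$$R_j(w)\le C\kappa^3t_j.\tag{18}$$

Suppose that $j<m$. Then (18) gives $\ell_j\le C\kappa t_j$ and $\Psi_{j+1}\le C\kappa^3t_j$. By (10) and (11),
$$\xi_{j+1}\le C\kappa^{3/2}(t_j+|t_{j+1}|),\qquad|t_{j+1}-t_j/2|\le C\kappa(t_j+|t_{j+1}|).$$
For small $\kappa$, these imply $|t_{j+1}/t_j-1/2|\le C\kappa$ and (17) for $j+1$. This completes the induction.

Taking $\kappa$ small and $m$ large, and using (17) and (18) with $j=m$, we obtain for both instances
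$$2^{-(1+\eta)m}\le t_m\le2^{-(1-\eta)m},\qquad c\,t_m\le\phi(z(w))\le\Lambda(w)\le Ct_m/\kappa.\tag{19}$$

**Step 3: the iterates carry little flow on the tail.** Let $(\tilde w,\tilde u)$ be an optimal pair of the auxiliary instance. The flow $\tilde u$ is feasible for the true instance. Relative to that instance, $\delta=0$, and (19) gives
$$\gamma=(\kappa^3-\kappa^4)\Lambda(\tilde w)\le2^{-(1-\eta)m}.$$
Also $\|\tilde w\|^2+\|\tilde u\|^2\le C(m+1)+CN\kappa^8\le CN\kappa^8$. By (8),
$$\|\operatorname{av}(u_k)\|\le C\kappa^4\qquad\text{for all }k\le2^{(1-\eta)m}.\tag{20}$$

**Step 4: the missing flow forces a primal error.** Let $(\hat w,\hat u)$ be an optimal pair of the true instance, and let $\zeta$ refer to $\hat w$. At interior nodes of the tail, (2) gives $(D^T\hat u)^{(i)}=-\zeta^{(i)}$. By (16), every tail value of $\hat u$ is within $\kappa^5$ of $\operatorname{av}(\hat u)$. For $k\le2^{(1-\eta)m}$, (2), (19) and (20) therefore give
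$$\begin{aligned}\langle z(\hat w),\operatorname{av}(\hat u-u_k)\rangle&\ge\sum_{e\in\text{tail}}\big(\kappa^3\phi(D_e\hat w)-C\kappa^4\|D_e\hat w\|\big)\\&\ge\tfrac12\kappa^3\Lambda(\hat w)\ \ge\ \omega:=c\,\kappa^3\,2^{-(1+\eta)m}.\end{aligned}\tag{21}$$

Let $y'$ agree with $\hat w$ on all stages and space the tail evenly. It is a certificate with $z(y')=z(\hat w)$. By Step 1, both ends of its tail have norm at most $C2^{-m}+2/\sqrt n$. Hence $\|y'\|\le C$ and $|h_0|\le C$.

Iterating (13) gives, for large $m$,
$$h_k\ge(1-2^{-k})\omega-C2^{-k}\ge\omega/2\qquad\text{for }2m\le k\le2^{(1-\eta)m}.$$
In this range, $\mathrm{MSE}_k\ge c\,\omega^2/n>2^{-(2+4\eta)m}$ once $m$ is large.

Finally, take $m=\lfloor\log_2(1/\varepsilon)/(2+4\eta)\rfloor$. For small $\varepsilon$ we have $2^{-(2+4\eta)m}\ge\varepsilon$, $2^{(1-\eta)m}\ge\varepsilon^{-\alpha}$ and $2m\le n\le C\kappa^{-8}\log(1/\varepsilon)$. The theorem follows with $\rho=c\kappa^8$. ∎

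### E. Proof of Corollary 4

Number the iterates from the latest restart. Put $s_0=u_0$ and $\tau_0=0$, and let $\tau_{j+1}\ge1$ solve $\tau_{j+1}^2-\tau_{j+1}=\tau_j^2$. Then $\tau_j\le j$. FISTA computes
$$a_j=u_j+\frac{s_j-u_j}{\tau_{j+1}},\qquad u_{j+1}=\Pi_{\mathcal K}\big(a_j-\tfrac12\nabla G(a_j)\big),\qquad s_{j+1}=u_j+\tau_{j+1}(u_{j+1}-u_j).$$
By [17, Lemma 2.3], every $u\in\mathcal K$ satisfies
$$G(u_{j+1})\le G(u)+\|u-a_j\|^2-\|u-u_{j+1}\|^2.$$
Insert $u=u_j+(\tilde u-u_j)/\tau_{j+1}$ and use the convexity of $G$. This shows that
$$\tau_j^2\big(G(u_j)-G(\tilde u)\big)+\|s_j-\tilde u\|^2$$
is nonincreasing in $j$.

The duality gap of $(\tilde w,\tilde u)$ is at most $\delta^2/4+\gamma$, so $G(\tilde u)-\min_{\mathcal K}G\le\delta^2+\gamma$. Since $u_j$ is a convex combination of $s_0,\dots,s_j$, it follows that
$$\|u_j-\tilde u\|^2\le\|u_0-\tilde u\|^2+j^2(\delta^2+\gamma).$$
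Chaining this over the restarts shows that (8) holds with $k^2$ in place of $k$, where $k$ is the total number of iterations.

Hence (15) and (21) hold whenever $k^2$ lies in the ranges stated there. The output satisfies $\Delta(w_k-\hat w)=D^T(\hat u-u_k)$, so (12) directly gives $h_k\ge\omega$. The error bounds follow as before. ∎

### F. The Geometry of Non-Separable Norms

**Lemma 6 (Dependent Round Directions).** *If $\phi$ is not separable, there are $r\ge2$ linearly independent vectors $v_1,\dots,v_r$ and points $x_0,\dots,x_r\in K$ such that (9) holds for $l=0,\dots,r$, with $v_0=v_1+\dots+v_r$.*

*Proof.* Call a unit vector $\nu$ *round* if $K$ contains a Euclidean ball, with some centre $o$ and radius $\varrho>0$, such that $x=o+\varrho\nu$ lies on $\partial K$. Call $x$ a *contact point*. Since $K=-K$, the negative of a round vector is round.

A hyperplane that supports $K$ at $x$ also supports the ball, so its normal is $\nu$. Thus $\phi(\nu)=\langle x,\nu\rangle$. Since the ball lies in $K$, every $v\ne0$ satisfies
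$$\phi(v)-\langle x,v\rangle\ge\varrho\big(\|v\|-\langle\nu,v\rangle\big)=\frac{\varrho\,\big\|v-\|v\|\nu\big\|^2}{2\|v\|}.$$
Hence (9) holds for every positive multiple of a round vector, with its contact point.

Contact points are dense in $\partial K$, because a boundary point nearest to an interior point is a contact point. Put
$$K'=\{x':\langle x',\nu\rangle\le\phi(\nu)\text{ for all round }\nu\}\supseteq K.$$
Every contact point lies on $\partial K'$, so $\partial K\subseteq\partial K'$. If some $x'$ belonged to $K'\setminus K$, the segment $[0,x')$ would lie in the interior of $K'$ and meet $\partial K$. This is impossible, so $K'=K$.

As $K$ is bounded, the round vectors contain a basis $\nu_1,\dots,\nu_d$. As $K$ is not a parallelotope, there is a round vector $v_0$ other than $\pm\nu_1,\dots,\pm\nu_d$. Its expansion $v_0=\sum_ja_j\nu_j$ has at least two nonzero terms. Take these terms as $v_1,\dots,v_r$. ∎
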